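# Learning Equilibria for Heterogeneous Teams: Partial Observability Restores the Curse of Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of learning an equilibrium in a multiagent POMDP grows with the number of agents $Z$. With a visible state, this cost is known to be polynomial in $Z$. With one agent and access to the state during training, it is polynomial in the horizon $T$. We prove that the two savings cannot be combined. There are common-reward teams with $A$ actions per agent, binary observations, and $O(Z\log A)$ states and steps in which every learner must try a constant fraction of all $A^Z$ joint actions. This holds with a simulator, and for coarse correlated equilibria of inverse-polynomial accuracy. For common-reward teams with $S$ states and accuracy $\epsilon$, the logarithm of the sample complexity is $\min\{Z,S,T,1/\epsilon\}$ up to logarithmic factors. Heterogeneity changes the answer. At fixed accuracy, a common reward makes the cost polynomial, whereas local rewards force $A^{\Omega(Z)}$ samples.

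## 1 Introduction

We study agents that share their observations of a hidden state, and ask how much experience they need to find a policy that no member can improve alone. Consider a fleet of robots listening to a beacon. Each robot has its own reason to set a dial according to the broadcast. One further robot earns the fleet a bonus by reacting correctly to the combination of dials, and the bonus table is unknown. If the state were visible, the fleet would need only one combination per state. When the state is hidden, the dials follow the belief, and few states can support exponentially many beliefs.

Ceren, Doshi and He [1] learn policies for such teams by hill climbing. Their neighborhoods contain two exponential factors: the number of joint actions and the number of observation sequences. Their method MCES-FMP keeps one policy per agent in order to remove the first factor, and they identify the growth of the remaining neighborhood as a limit on scalability. Later work has removed each factor separately. The natural goal is a learner that removes both.

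This paper makes two contributions. First, it proves that no such learner exists if the output must be stable against a change of one agent's whole policy. Second, it gives algorithms that show when the joint action space can be avoided. The table lists the number of joint actions that must be tried, for returns in $[0,1]$. Each lower bound assumes that the other parameters are large enough, as specified in Section 5.

| Team | Lower bound | Upper bound |
|---|---|---|
| Common reward, inverse-polynomial $\epsilon$ | $A^Z/20$ | $A^Z$ |
| Common reward, general $\epsilon$ | $A^{\Omega(\min\{Z,1/\epsilon\})}$ | $\min\{A^Z,ZA^{1/\epsilon+1}\}$ |
| Local and global rewards, $\epsilon=10^{-6}$ | $A^{\Omega(Z)}$ | $A^Z$ |
| Local and global rewards, $T=1$, $A=2$ | $S^{\Omega(1/\epsilon^2)}$ | $S^{O(1/\epsilon^2)}\cdot\mathrm{poly}$ |

We also find that sharing observations matters. When they are shared, any fixed number of states permits polynomial learning. When they are private, two states already force exponential cost.

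## 2 Background on Learning with Many Agents

Perkins' MCES-P [2] changes a policy at one observation sequence at a time, using Greiner's PALO tests [3] to decide when to move. MCES-MP and MCES-FMP [1] extend this search to teams. We study the stronger form of local optimality in which a neighbor may rewrite one agent's entire policy. This is the goal of equilibrium-based policy search [4].

We use three standard facts. In the first two, a learner chooses among $A$ actions for $K$ rounds, and the reward vectors in $[0,1]^A$ may depend on the past.

- **Hedge** [17, Ch. 4]. With full feedback and sampled actions, the realized regret is $O(\sqrt{K\ln(A/\delta)})$ with probability $1-\delta$.
- **Exp3** [18, Thm. 3.1]. With feedback only on the chosen action, the expected regret against each fixed action is at most $\sqrt{2KA\ln A}$.
- **Gilbert–Varshamov bound.** For every $n$ there is a binary linear code of length $n$, dimension $\lceil n/2\rceil$ and distance at least $n/10$.

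## 3 Related Work

For fully observed Markov games, Song, Mei and Bai [5] and Jin et al. [6] learn coarse correlated equilibria with sample complexity polynomial in the individual action counts. The former also do so for Nash equilibria of common-reward games.

Under partial observability, the exponential dependence on the horizon can be removed or reduced through revealing observations [7], information sharing with observability [8], or states disclosed in hindsight [9]. These bounds scale with the number of joint actions. Jordan and Kamgarpour [10] avoid that factor for potential games with decoupled dynamics, under further assumptions. To our knowledge, it was not known whether the factor can be avoided in general.

Exponential query bounds are known for Nash equilibria of general-sum games [11, 12]. They do not cover our setting. In a one-shot game, approximate coarse correlated equilibria need only polynomially many randomized queries [13], as do approximate Nash equilibria under a common reward. Learning against imposed history-dependent opponents is also known to be hard [14], but here the learner chooses every agent's policy.

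Several of our ingredients are classical.

- A hidden state that checks one random part of a long history appears in Papadimitriou and Tsitsiklis [15].
- Error-correcting codes make equilibrium lower bounds robust in Rubinstein [12].
- Section 6.1 adapts the coordinate ascent of [4, 5].
- Section 6.2 combines no-regret dynamics with belief covering [16].
- Section 6.3 is related to small-support sampling [19] and uses Newman's reduction of random seeds [20].

## 4 Heterogeneous Teams

There are $Z$ agents, $S$ hidden states, $T$ steps, and a finite set $Y$ of joint observations. At each step, each agent's action set is a known initial segment of $\{1,\dots,A\}$. The first state and observation have a known distribution. At step $t$, the team sees $y_t$ and plays a joint action $a_t$. Agent $i$ receives $r_{i,t}(s_t,a_t)\in[0,1]$, and $(s_{t+1},y_{t+1})$ is drawn from $P_t(\cdot\mid s_t,a_t)$. As in [1], a *heterogeneous team* has rewards

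$$r_{i,t}(s,a)=R_{i,t}(s,a_i)+R_{G,t}(s,a).$$

The team has a *common reward* if the local terms $R_{i,t}$ vanish. We normalize so that each agent's total reward lies in $[0,1]$ almost surely under every policy.

A history lists the joint observations and joint actions so far. Rewards go to the learner and are not inputs to the policy. A deterministic policy $\pi_i$ maps histories to actions of agent $i$. A *joint policy* $\sigma$ is a distribution over tuples of deterministic policies, and $V_i(\sigma)$ is agent $i$'s expected total reward. We call $\sigma$ an *$\epsilon$-equilibrium* if

$$V_i(\pi_i',\sigma_{-i})\le V_i(\sigma)+\epsilon\qquad\text{for all } i \text{ and } \pi_i'.$$

This is a coarse correlated equilibrium, so our lower bounds also apply to Nash equilibria. They use only deviations that depend on observations. Hence they also hold when policies ignore past actions, as in [1].

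A *sample* is an exploring start with visible states. The learner picks $(t,s,a)$ and receives the rewards and one draw from $P_t(\cdot\mid s,a)$. A *query* is stronger. The learner picks a joint action $a$ and receives $P_t(\cdot\mid s,a)$ and all $r_{i,t}(s,a)$ exactly, for every $s$ and every step at which $a$ is available.

Let $Q^*$ be the least number of queries with which a learner finds an $\epsilon$-equilibrium, with probability at least $2/3$, on every instance with the given parameters. One query simulates a sample, and $T$ queries simulate an episode. The converse holds up to a polynomial factor.

**Proposition 1.** *Suppose $Q$ queries suffice to find an $\epsilon/2$-equilibrium with probability $9/10$. Then $Q\cdot\mathrm{poly}(Z,\ln A,S,T,|Y|,1/\epsilon)$ samples suffice to find an $\epsilon$-equilibrium with probability $4/5$.*

*Proof.* Assign to each $(t,s,a)$ the empirical distribution of

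$$O\big(T^2\epsilon^{-2}(S|Y|+\ln(TSA^Z))\big)$$

independent samples. With probability $9/10$, all these distributions are within $\epsilon/(4T)$ of the truth in total variation. The empirical model has the same rewards and no new trajectories, so it is a valid instance. Every policy's value in it is within $\epsilon/4$ of the true value. Run the query algorithm on this model, drawing the samples for a joint action only when it is queried. ∎

Sections 5 and 6 prove the following result.

**Theorem 2.** *Let $A,|Y|\ge2$, $\epsilon\le10^{-6}$ and $L=\ln(ZAST|Y|/\epsilon)$. There are absolute constants $c,C>0$ such that the following bounds hold whenever the minimum on the left exceeds $C$.*

*(a) For teams with a common reward,*
$$c\min\{Z,S,T,1/\epsilon\}\le\ln Q^*\le CL\min\{Z,S,T,1/\epsilon\}.$$
*The upper bound is attained with deterministic policies.*

*(b) For heterogeneous teams,*
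$$c\min\{Z,S,T,\sqrt{T/\epsilon}\}\le\ln Q^*\le CL\min\{Z,S,T\}.$$

*The same bounds hold for the number of samples.*

## 5 Lower Bounds for Factored Rewards

### 5.1 Guessing Families

All our hard instances have the same outline. Before each *decision step*, agent $0$, the *guesser*, sees a random message $x$ from a finite set $X$. No message has probability above $p_{\max}$. The other agents are *copiers*, and their actions form a word $u$. A fixed map $\mathrm{Dec}$ sends words to messages. At all other steps, every agent has a single action and receives no reward.

A *guessing family* has one instance for each function $\phi:X\to\{1,\dots,A\}$. The only part of the model that depends on $\phi$ is a bonus in the global reward, proportional to

$$\mathbf 1\{a_0=\phi(\mathrm{Dec}(u))\}.$$

For a joint policy, define the *hit rate* $h=\Pr[a_0=\phi(x)]$ and the *decoding error* $p=\Pr[\mathrm{Dec}(u)\ne x]$, both averaged over the decision steps. Throughout this section, $\gamma=20\epsilon$.

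**Proposition 3.**

*(a) If every $\epsilon$-equilibrium of every instance in a guessing family has $h\ge0.9$, then $Q^*\ge\lfloor A/2\rfloor/(10p_{\max})$.*

*(b) Suppose there is one decision step, the bonus has weight $\gamma$, and $a_0$ affects nothing else. Then every $\epsilon$-equilibrium with $p\le1/40$ has $h\ge0.9$.*

*Proof.* (a) Draw $\phi$ uniformly, let $\tau=\lfloor A/2\rfloor$, and consider a learner that makes at most $Q$ queries. The distribution of histories under a fixed policy does not depend on $\phi$. Hence

$$h=\sum_x\Pr[x]\,\sigma(\phi(x)\mid x),$$

where $\sigma(\cdot\mid x)$ is the distribution of the guess given message $x$ under the output policy.

Fix $x$, the learner's coins, and the values of $\phi$ away from $x$. Call a query an *$x$-query* if its word decodes to $x$. Such a query reveals only whether its guess equals $\phi(x)$. Follow the run in which all $x$-queries are answered negatively, until it halts or is about to make its $\tau$-th $x$-query. Let $E$ be the set of guesses in the $x$-queries made so far, so $|E|\le\tau-1$.

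If $\phi(x)\notin E$, the true run agrees with this one. Thus all runs with $\phi(x)\notin E$ and fewer than $\tau$ $x$-queries have the same output. Averaging over $\phi(x)$ gives

$$\mathbb E\big[\sigma(\phi(x)\mid x)\,\mathbf 1\{\text{fewer than }\tau\text{ }x\text{-queries}\}\big]\le\frac{|E|+1}{A}\le\frac12 .$$

At most $Q/\tau$ messages receive $\tau$ or more queries, so $\mathbb Eh\le1/2+Qp_{\max}/\tau$. A learner that succeeds with probability $2/3$ has $\mathbb Eh\ge0.6$, and the bound follows.

(b) By guessing $\phi(x)$, agent $0$ would collect the bonus with probability at least $1-p$. The equilibrium collects it with probability at most $h+p$. Hence $\gamma(1-2p-h)\le\epsilon$, which gives $h\ge0.9$. ∎

It remains to force the copiers to spell out the message while using few states.

### 5.2 A Common Reward

Take $z$ copiers that control $m\le\log_2A$ bits each, and let $n=zm$. Let $G\in\mathbb F_2^{n\times k}$ generate a code of distance at least $\Delta n$. The messages are $X=\mathbb F_2^k$, and $\mathrm{Dec}$ returns the message of a nearest codeword.

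The hidden state is a pair $(j,b)\in\mathbb Z_n\times\mathbb F_2$, where $j$ is initially uniform. Over $k$ steps, the team observes independent uniform bits $x_1,\dots,x_k$. At step $l$, the state holds $b=\sum_{l'\le l}G_{jl'}x_{l'}$. Thus $b=(Gx)_j$ at step $k$, while $j$ is independent of the history. Step $k$ is the decision step, with common reward

$$\tfrac12\mathbf 1\{u_j=b\}+\gamma\,\mathbf 1\{a_0=\phi(\mathrm{Dec}(u))\}.$$

**Proposition 4.** *This family has $Z=z+1$, $S=2n$, $T=k$ and $|Y|=2$. If $\epsilon\le\Delta/(3360z)$, it requires at least $\lfloor A/2\rfloor2^k/10$ queries. In particular:*

*(a) If $A=2^m$ and $\epsilon\le1/(3360zn)$, then $Q^*\ge A^Z/20$.*

*(b) If $\epsilon\le1/(33600z)$, then $Q^*\ge2^{zm/2}/10$.*

*Proof.* Fix an $\epsilon$-equilibrium. Let $e_i$ be the expected fraction of copier $i$'s bits that differ from the corresponding bits of $Gx$. By playing its block of $Gx$, this agent gains $e_i/(2z)$ in the first reward term and loses at most $\gamma$ in the second. Hence $e_i\le2z(\epsilon+\gamma)=42z\epsilon$.

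A decoding error requires at least $\Delta n/2$ wrong bits. Markov's inequality gives $p\le84z\epsilon/\Delta\le1/40$, and Proposition 3 applies with $p_{\max}=2^{-k}$.

For (a), use the identity code, with $k=n$ and $\Delta=1/n$. For (b), use the Gilbert–Varshamov code. ∎

In part (a), finding an equilibrium takes as many queries, up to a factor of $20$, as reading the whole model.

Weakly revealing observations do not help. Append the true state to each observation with probability $\epsilon/(4T)$. The state is then revealed during an episode with probability at most $\epsilon/4$. So an $\epsilon/2$-equilibrium of the new instance, restricted to histories with no revelation, is an $\epsilon$-equilibrium of the old one.

Because there is only one decision step, the bound also applies to local optima under single-action transformations, if the tolerance is measured conditionally on each observation sequence. It does not apply to an unconditional tolerance for single transformations, which permits ignoring every rare sequence.

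### 5.3 Local Rewards

A common reward has to be divided among the copiers' incentives, so only $O(1/\epsilon)$ copiers can be forced. Local rewards remove this limit if every agent is tested in turn. The difficulty is that repeated play lets the copiers punish a deviation by the guesser. We therefore pay the guesser whenever the copiers scramble their word.

Use the Gilbert–Varshamov code, and repeat the construction for $r\le z$ rounds with independent messages. Between rounds, reset $b$ and replace $j$ by $j+m$ modulo $n$. At each decision step, copier $i$ receives the local reward

$$R_i=\tfrac12\mathbf 1\{j\text{ lies in block }i\text{ and }u_j=b\}.$$

The guesser has no local reward. The global reward at each decision step is

$$R_G=\frac{\gamma}{r}\Big(\mathbf 1\{a_0=\phi(\mathrm{Dec}(u))\}+20\cdot\mathbf 1\{u_j\ne b\}\Big).$$

Each copier is tested at most once, so all returns are at most $1/2+21\gamma$.

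**Proposition 5.** *This family has $Z=z+1$, $S=2zm$, $T=r\lceil zm/2\rceil$ and $|Y|=2$. If $\epsilon\le10^{-6}r/z$, it requires at least $2^{zm/2}/10$ queries. This holds even if the output need only give each agent, up to $\epsilon$, the value it can guarantee against arbitrary behavior of the others.*

Taking $r=z$ and $m=\lfloor\log_2A\rfloor$ gives $A^{\Omega(Z)}$ queries at accuracy $10^{-6}$.

*Proof.* Under any policy, the index $j$ at each decision step is uniform and independent of the history and the actions. Let $e_i$ be copier $i$'s expected fraction of wrong bits, averaged over the rounds, and let $e$ be the mean of the $e_i$.

Copier $i$ guarantees $r/(2z)$ by always playing its block of $Gx$. Its value under the output policy is at most $r(1-e_i)/(2z)+21\gamma$. Hence

$$e_i\le\frac{2z}{r}(21\gamma+\epsilon)=842\,\frac{\epsilon z}{r}<10^{-3}.$$

The guesser guarantees $\gamma$ by always playing $\phi(x)$. To see this, condition on $x$ and $u$ in any round. If $\mathrm{Dec}(u)=x$, the first indicator in $R_G$ equals $1$. Otherwise at least $n/20$ bits are wrong, and the second term in parentheses has expectation at least $1$.

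Under the output policy, Markov's inequality gives $p\le20e$. The guesser's value is therefore at most

$$\gamma(h+p+20e)\le\gamma(h+40e).$$

It follows that $h\ge1-40e-\epsilon/\gamma\ge0.9$. Apply Proposition 3(a). ∎

### 5.4 A Single Step

Local rewards also raise the cost when there is only one step, provided that the joint observation can carry the entire message.

**Proposition 6.** *There are constants $c,C>0$ with the following property. Let $T=1$, $A=2$, $\epsilon\le c$, $S\ge C\epsilon^{-4}$, $Z\ge C\epsilon^{-2}\ln S$ and $|Y|\ge S^{1/\epsilon^2}$. Then heterogeneous teams have $Q^*\ge S^{c/\epsilon^2}$.*

*Proof.* Let $d$ be the largest odd integer with $\sqrt d\le1/(134400\epsilon)$. Let $q=\lfloor S/d\rfloor$, so $q\ge\max\{2^{16},\sqrt S\}$.

Choose $X\subseteq\{1,\dots,q\}^d$ greedily so that any two messages agree in at most $d/8$ positions. Each choice excludes at most $2^dq^{7d/8}$ words, so $|X|\ge q^{d/16}$. The team observes a uniform $x\in X$. The hidden state is $(l,x_l)$ for a uniform position $l$.

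Give each of the $z=Z-1$ copiers a function $g_i$ from states to $\{\pm1\}$. Copier $i$ plays $u_i\in\{\pm1\}$ and has local reward $(1+u_ig_i(s))/4$. The global reward is the bonus, with weight $\gamma$. Define

$$f_i(x)=\frac1d\sum_l g_i(l,x_l),\qquad \ell_x(u)=\frac1z\sum_i\big(|f_i(x)|-u_if_i(x)\big),$$

and let $\mathrm{Dec}(u)$ minimize $\ell_x(u)$ over $x\in X$. For distinct $x,x'$ and every $u$,

$$\ell_x(u)+\ell_{x'}(u)\ge D(x,x'):=\frac1z\sum_i\big(|f_i(x)|+|f_i(x')|-|f_i(x)+f_i(x')|\big).$$

Choose all values of the $g_i$ independently and uniformly. For $d=2v+1$, Wallis' inequality gives

$$\mathbb E|f_i(x)|=\binom{2v}{v}4^{-v}\ge\sqrt{2/(\pi d)}.$$

Also $\mathbb E(f_i(x)+f_i(x'))^2\le9/(4d)$. Hence $\mathbb ED(x,x')\ge0.09/\sqrt d$.

The quantity $D(x,x')$ depends on at most $2dz$ signs, and each sign changes it by at most $8/(dz)$. By McDiarmid's inequality, it falls below $0.05/\sqrt d$ with probability at most $e^{-z/40000}$. There are fewer than $q^{2d}$ pairs, and $z\ge80000\,d\ln q$. So we can fix the $g_i$ with $D\ge0.05/\sqrt d$ for all pairs. A decoding error then implies $\ell_x(u)\ge1/(40\sqrt d)$.

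In an $\epsilon$-equilibrium, the deviations $u_i=\operatorname{sign}f_i(x)$ show that $\mathbb E\ell_x(u)\le4(\epsilon+\gamma)=84\epsilon$. Thus $p\le3360\epsilon\sqrt d\le1/40$. Proposition 3 gives $Q^*\ge q^{d/16}/10$. ∎

### 5.5 Private Observations

For this subsection only, each agent sees just its own observations and actions. A variant of the Tiger problem is then already hard.

**Proposition 7.** *With private observations and $\epsilon\le1/(1680n^3)$, there is a common-reward family with $n+1$ agents, two actions, two states and horizon $n$ that requires at least $2^n/30$ queries.*

*Proof.* The state is a uniform bit $b$ that never changes. At step $i$, a bit $x_i$ is shown to the guesser and to copier $i$ only. Given $b$, these bits are independent, and each equals $b$ with probability $1/2+1/(2n)$. Hence $p_{\max}\le(1+1/n)^n2^{-n}<3\cdot2^{-n}$. The decoder is the identity, and the reward at step $n$ is

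$$\frac1{2n}\sum_i\mathbf 1\{u_i=b\}+\gamma\,\mathbf 1\{a_0=\phi(u)\}.$$

Let $e_i=\Pr[u_i\ne x_i]$. Playing $x_i$ raises $\Pr[u_i=b]$ by $e_i/n$, so an $\epsilon$-equilibrium has $e_i\le2n^2(\epsilon+\gamma)$. Then $p\le42n^3\epsilon\le1/40$, and Proposition 3 applies. ∎

## 6 Joint Action Space Pruning

We give three ways of leaving most joint actions untried.

### 6.1 Growing a Coalition

Suppose the reward is common. For a set $J$ of agents, let $\mathrm{OPT}(J)$ be the best value of a deterministic joint policy in which all agents outside $J$ always play action $1$. It is determined by at most $A^{|J|}$ queries.

**Algorithm 1.**

1. Set $J=\emptyset$.
2. While some agent $i$ has $\mathrm{OPT}(J\cup\{i\})>\mathrm{OPT}(J)+\epsilon$, add $i$ to $J$.
3. Return a policy that attains $\mathrm{OPT}(J)$.

**Proposition 8.** *Algorithm 1 returns a deterministic $\epsilon$-equilibrium after at most $ZA^{1/\epsilon+1}$ queries.*

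*Proof.* Values lie in $[0,1]$, so the final set has $|J|\le1/\epsilon$. Every queried joint action equals $1$ outside $J\cup\{i\}$ for some $i$, which gives the count. A deviation by agent $i$ produces a policy that is admissible for $J\cup\{i\}$. It therefore gains at most $\epsilon$. ∎

The same proof works with private observations.

### 6.2 Rounding Beliefs

The next two algorithms allow arbitrary rewards. Both draw the joint action independently at each history. The *stage game* at a history pays agent $i$ its expected remaining reward when $a$ is played now and the policy is followed afterward.

Suppose the distribution played is an $\eta$-equilibrium of the stage game at every history reachable under a unilateral deviation. By backward induction, a deviating agent gains at most $(T-t+1)\eta$ from step $t$ onward. The policy is then a $T\eta$-equilibrium.

Let $\rho=\epsilon/(8T^2)$. Let $\mathcal N$ be a $\rho$-net of the belief simplex in the $\ell_1$ norm, with $|\mathcal N|\le(3/\rho)^S$. In the *rounded game*, the belief is rounded to $\mathcal N$ after each observation, and the hidden state is redrawn from the rounded belief. Its nodes are pairs $(t,b)$ with $b\in\mathcal N$, and the current node is a function of the history.

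**Algorithm 2.** Solve each initial node by the following recursion, storing all results.

1. To evaluate a joint action $a$ at $(t,b)$, query $a$ and solve the at most $|Y|$ successor nodes. This gives the stage payoffs of $a$, which lie in $[0,T]$.
2. To solve $(t,b)$, run Hedge for every agent. In each round, sample a joint action and evaluate it together with all its one-agent modifications.
3. Store the empirical distribution of the sampled joint actions and its expected payoffs.

The output plays the stored distribution at the current node, and acts arbitrarily where none is defined.

**Proposition 9.** *There is $B=\mathrm{poly}(Z,A,S,T,1/\epsilon)$ such that Algorithm 2 finds an $\epsilon$-equilibrium with probability $9/10$, using at most*

$$\min\big\{A^Z,\ BT(24T^2/\epsilon)^S,\ BT(B|Y|)^T\big\}$$

*distinct queries. With a common reward, the output can be made deterministic.*

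*Proof.* We first compare the true and rounded games under an arbitrary policy. Consider the hybrids that round and redraw the state during the first $t$ steps only. Consecutive hybrids differ in one conditional state distribution, by at most $\rho$ in $\ell_1$. The remaining reward is at most $T$. So the values in the two games differ by at most $T^2\rho=\epsilon/8$.

Set $\eta=\epsilon/(2T)$. Give each node independent random coins, so that its stage game depends only on coins at later steps. By the Hedge bound and a union bound,

$$K=O\big(T^2\eta^{-2}\ln(ZAT|\mathcal N|)\big)$$

rounds give an $\eta$-equilibrium at every solved node with probability $9/10$.

The recursion solves every node that a unilateral deviation can reach in the rounded game. The output is therefore an $\epsilon/2$-equilibrium of that game, and an $\epsilon$-equilibrium of the true game.

Each node makes at most $B=KZA$ evaluations. The number of solved nodes is at most $T|\mathcal N|$, and also at most $T(B|Y|)^T$.

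With a common reward, replace Hedge by one-agent improvements of size greater than $\eta$. There are at most $T/\eta$ of them per node, and they end at a pure $\eta$-equilibrium. ∎

*Proof of Theorem 2.* The upper bounds follow from Propositions 8 and 9, and Proposition 1 transfers them to samples.

For the lower bounds, take $m=1$. In (a), apply Proposition 4(b) with $z$ a small constant multiple of $\min\{Z,S,T,1/\epsilon\}$. In (b), apply Proposition 5 with $z$ a small constant multiple of $\min\{Z,S,T,\sqrt{T/\epsilon}\}$ and $r=\lceil10^6\epsilon z\rceil$. Then $r\le z$ and $r\lceil z/2\rceil\le T$.

Finally, pad the instances with irrelevant agents, duplicate copier actions, unused states and observations, and idle steps. None of these changes affects the proofs. ∎

### 6.3 Action Pools Shared by All Histories

When each agent contributes its own observation, $|Y|$ is itself exponential in $Z$, and the last bound in Proposition 9 is of little use. At a fixed horizon this dependence can be removed. The idea is that bandit learners choose their actions from a short record of feedback, whichever history produced that record.

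**Proposition 10.** *Let $K=\lceil8T^2A\ln A/\epsilon^2\rceil$. For some $M=O(T^3\epsilon^{-2}(Z\ln A+\ln|Y|))$, an $\epsilon$-equilibrium can be found with probability $9/10$ using at most*

$$ZAT\,\big(MKS^{KT}\big)^{2(K+1)^{T-1}}$$

*queries.*

For fixed $A$, $T$ and $\epsilon$, this is polynomial in $Z$, $S$ and $\ln|Y|$. For $T=1$ and $A=2$, it is $S^{O(1/\epsilon^2)}\mathrm{poly}(Z,\ln|Y|,1/\epsilon)$, which matches Proposition 6.

*Proof.* Let $\eta=\epsilon/T$. Working backward, we define a policy on all histories that have positive probability under some policy. Its joint actions at step $t$ will lie in a pool $\mathcal A_t$. Suppose this has been done for all steps after $t$.

*The policy.* At a step-$t$ history $w$, let every agent run Exp3 for $K$ rounds. In each round, draw $s_t$ from the posterior at $w$, play the agents' joint action, and simulate the later policy. Each agent's feedback is its total reward from step $t$ onward. This feedback lies in $[0,1]$, and its mean is the stage payoff.

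A *seed* lists the random numbers that all agents use to draw actions in all $K$ rounds. Draw $M$ independent seeds for step $t$, and use them at every history of that step. At $w$, the policy picks a seed and a round uniformly, runs the simulation with fresh randomness, and plays that round's joint action.

*Equilibrium.* Fix $w$, an agent, and an alternative action. As a function of the seed, the expected gain from that action in the stage game lies in $[-1,1]$. By the Exp3 bound, its mean over a random seed is at most $\sqrt{2A\ln A/K}\le\eta/2$.

The stage game depends only on seeds of later steps. By Hoeffding's inequality, the average gain over the $M$ seeds exceeds $\eta$ with probability at most $e^{-M\eta^2/8}$. There are at most $ZAT(|Y|A^Z)^T$ choices of history, agent and action. With the stated $M$, all stage distributions are $\eta$-equilibria with probability $9/10$. The policy is then an $\epsilon$-equilibrium.

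*The pools.* Given the joint action of a round, all agents' feedback is determined by the *record*

$$(s_t,\ s_{t+1},a_{t+1},\ \dots,\ s_T,a_T),\qquad a_{t'}\in\mathcal A_{t'}.$$

The joint action in any round is thus a function of the seed and the earlier records. This function does not depend on $w$.

Let $\mathcal A_t$ contain its values over all $M$ seeds and all record sequences, clipping the feedback to $[0,1]$ for impossible records. The learner builds this pool round by round, querying each joint action as it appears. Its size satisfies

$$|\mathcal A_t|\le MK\Big(S^T\prod_{t'>t}|\mathcal A_{t'}|\Big)^K .$$

Put $\lambda_t=\sum_{t'\ge t}\ln|\mathcal A_{t'}|$ and $\beta=\ln(MKS^{KT})$. Then $\lambda_t\le(K+1)\lambda_{t+1}+\beta$, so $\lambda_1\le2\beta(K+1)^{T-1}$.

The learner also queries all one-agent modifications of pool elements. It then knows the posterior, and can run the simulations, at every history reachable under a unilateral deviation. Behavior at other histories does not affect the equilibrium condition. The total number of queries is at most $ZATe^{\lambda_1}$. ∎

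## 7 Concluding Remarks

Keeping one policy per agent cannot by itself make equilibrium learning scalable under partial observability. At fine accuracy, a learner must pay an exponential in the number of agents, the number of states, or the horizon. Up to logarithmic factors in the exponent, it can pay whichever is smallest. At fixed accuracy, a common reward removes the exponential and local rewards bring it back.

Two gaps remain, both in the horizon dependence for heterogeneous teams. First, Theorem 2(b) is tight when $\epsilon\le1/T$ or $T\ge\epsilon\min\{Z,S\}^2$, but otherwise its lower bound may be only $\sqrt{T/\epsilon}$. Second, for large observation spaces the exponent in Proposition 10 grows exponentially with $T$. Delivering each message of Proposition 5 in a single observation shows only that it must grow at least linearly, up to a logarithmic factor.

Our upper bounds use visible states during training, and we make no claim about running time. Our lower bounds use an unrestricted global reward table, which is also what the fully observed results [5, 6] allow. Scalable learning for partially observing teams therefore needs structure that fully observing teams can do without.
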